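\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\cC{{\cal C}}
\def\cD{{\cal D}}
\def\bR{{\mathbf{R}}}
\def\VI{{\mathrm{VI}}}
\def\Res{{\mathrm{Res}}}
\def\epsilonvi{\epsilon_{\mathrm{vi}}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Recovering Solutions to Monotone Variational Inequalities from Dual Accuracy Certificates: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the domain of a monotone variational inequality is accessible only through a {\sl Linear Minimization Oracle}, one can run a proximal algorithm on a dual variational inequality and then average the answers of the oracle. A theorem of Juditsky and Nemirovski guarantees that the inaccuracy of this average is at most the resolution of the dual accuracy certificate. We prove this theorem in full, including its skew-symmetric and inexact-oracle versions, by comparing one primal and one dual linear form with the same bilinear term. The proof works directly from the definitions and needs no lemmas and no auxiliary variational inequality.
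\end{abstract}

\section{Introduction}\label{sec:intro}
On some convex sets, such as a large nuclear norm ball, minimizing a linear form is much cheaper than computing a prox-mapping. For a variational inequality (v.i.) with monotone operator $\Phi$ on such a set $X$, one therefore wants algorithms which access $X$ only through a {\sl Linear Minimization Oracle} (LMO). Juditsky and Nemirovski \cite{JN} obtained such algorithms by combining the dual approach to nonsmooth minimization from \cite{CJN1} with the {\sl accuracy certificates} of Nemirovski, Onn and Rothblum \cite{NOR}. They write $\Phi(x)=Ay(x)+a$, where $y(x)$ solves an auxiliary v.i.\ on a set $Y$, and build on $Y$ a {\sl dual operator} $\Psi$ whose value at $y$ costs one answer $x(y)$ of the LMO. Their main result \cite[Theorem 1]{JN} says that the weights of a certificate for the dual v.i., applied to the oracle's answers, solve the original v.i.\ with no loss of accuracy.

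Two proofs of this recovery principle are known to us. The original one \cite[Appendix A.1]{JN} is a computation with the weighted averages of the primal and the dual points. Later, Cox, Juditsky and Nemirovski \cite[Section 3]{CJN2} gave a more transparent and more general treatment, in which both v.i.'s are induced by a ``master'' v.i.\ on $X\times Y$. This is the simplest earlier argument we are aware of, and the closest to ours. Its saddle point form was recently specialized to convex minimization by Halbey, Welzel and Pokutta \cite[Proposition 2]{HWP}.

Our goal is to show that the theorem needs neither the long computation nor the master problem. For all $x\in X$ and $y\in Y$ one has
\begin{equation}\label{key}
\langle\Phi(x),x(y)-x\rangle\;\leq\;\langle A[y(x)-y],\,x(y)-x\rangle\;\leq\;\langle\Psi(y),y(x)-y\rangle.
\end{equation}
{\sl The left inequality restates that $x(y)$ is an answer of the LMO, and the right one restates that $y(x)$ is a weak solution to its v.i.} The theorem is the average of (\ref{key}) over the points $y$ of the certificate.

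The plan is as follows. Sections \ref{secprel} and \ref{secrepr} recall the definitions. In Section \ref{secmain} we state the results and compare the proofs, and Section \ref{secill} gives two small examples. The complete proofs are in Appendix \ref{secproofs}.

\section{Preliminaries}\label{secprel}
\paragraph{Variational inequalities.} Consider a nonempty convex subset $Z$ of a Euclidean space and a vector field $H$ on $Z$. The field is {\sl monotone} if $\langle H(z)-H(z'),z-z'\rangle\geq0$ for all $z,z'\in Z$. A point $z_*\in Z$ is a {\sl strong} solution to $\VI(H,Z)$ if $\langle H(z_*),z-z_*\rangle\geq0$ for all $z\in Z$, and a {\sl weak} solution if $\langle H(z),z-z_*\rangle\geq0$ for all $z\in Z$. We measure the error of a point $\widehat z\in Z$ by the {\sl dual gap}
\[
\epsilonvi(\widehat z|H,Z)=\sup_{z\in Z}\langle H(z),\widehat z-z\rangle.
\]

\paragraph{Accuracy certificates.} An {\sl accuracy certificate} \cite{NOR,JN} is a list $\{z_t,\lambda_t,h_t\}_{t=1}^N$ of points $z_t\in Z$, weights $\lambda_t\geq0$ with unit sum, and vectors $h_t$, normally $h_t=H(z_t)$. Its {\sl resolution} on a nonempty set $Z'\subset Z$ is
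\[
\Res\left(\{z_t,\lambda_t,h_t\}_{t=1}^N|Z'\right)=\sup_{z\in Z'}\sum_{t=1}^N\lambda_t\langle h_t,z_t-z\rangle.
\]

\section{Representations of Monotone Operators}\label{secrepr}
The construction in this section is that of \cite[Section 3.2]{JN}.

\subsection{Situation}
Throughout, $E$ and $F$ are Euclidean spaces, and we fix
\begin{itemize}
\item nonempty convex sets $X\subset E$ and $Y\subset F$, with $X$ compact and $Y$ closed, possibly unbounded;
\item a vector $a\in E$ and a linear mapping $A:F\to E$, with conjugate $A^*$;
\item a monotone operator $G:Y\to F$.
\end{itemize}

\subsection{Primal operator}
Suppose that for every $x\in X$ a strong solution $y(x)\in Y$ to $\VI(G(\cdot)-A^*x,Y)$ has been selected:
\begin{equation}\label{yofx}
\langle A^*x-G(y(x)),\,y(x)-y\rangle\geq0\quad\forall y\in Y.
\end{equation}
These data form a {\sl Fenchel-type representation} on $X$ of the operator
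\[
\Phi(x)=Ay(x)+a.
\]
We write $Y(X)=\{y(x):x\in X\}$.

\subsection{Dual operator}
For $y\in Y$, let $x(y)\in X$ be the answer of the LMO to the linear form $\langle Ay+a,\cdot\rangle$:
\begin{equation}\label{xofy}
\langle Ay+a,\,x(y)-x\rangle\leq0\quad\forall x\in X.
\end{equation}
The {\sl dual operator} is
\[
\Psi(y)=A^*x(y)-G(y),
\]
and the {\sl dual v.i.} is $\VI(-\Psi,Y)$.

\begin{remark}
In \cite{JN} it is also assumed that $G$ is continuous and that {\rm(\ref{yofx})} is solvable for all $x\in E$, and it is shown that $\Phi$ and $-\Psi$ are monotone. We use none of these properties.
\end{remark}

\section{Main result}\label{secmain}
We want to solve $\VI(\Phi,X)$, and what we hold is a certificate for the dual v.i. The following statement is \cite[Theorem 1]{JN}.

\begin{theorem}\label{thmain}
In the situation of Section \ref{secrepr}, take any accuracy certificate $\cC^N=\{y_t,\lambda_t,-\Psi(y_t)\}_{t=1}^N$ with $y_t\in Y$, and put $x_t=x(y_t)$. Then $\widehat x=\sum_{t=1}^N\lambda_tx_t$ belongs to $X$ and satisfies
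\begin{equation}\label{gap}
\epsilonvi(\widehat x|\Phi,X)\leq\Res\left(\cC^N|Y(X)\right).
\end{equation}
If, in addition, $\Phi(x)=Sx+a$ on $X$ with $S^*=-S$, then
\begin{equation}\label{skew}
\Res\left(\{x_t,\lambda_t,\Phi(x_t)\}_{t=1}^N|X\right)\leq\Res\left(\cC^N|Y(X)\right).
\end{equation}
\end{theorem}

The same argument covers the extension \cite[Theorem 2]{JN}, where the points $x_t$ need not be exact answers of the oracle.

\begin{theorem}\label{thinexact}
In the situation of Section \ref{secrepr}, take any $x_t\in X$, $y_t\in Y$ and $\lambda_t\geq0$, $1\leq t\leq N$, with $\sum_t\lambda_t=1$. Then $\widehat x=\sum_t\lambda_tx_t\in X$ satisfies
\begin{equation}\label{inexact}
\epsilonvi(\widehat x|\Phi,X)\leq\sup_{z\in Y(X)}\sum_{t=1}^N\lambda_t\langle G(y_t)-A^*x_t,y_t-z\rangle+\sup_{x\in X}\sum_{t=1}^N\lambda_t\langle Ay_t+a,x_t-x\rangle.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{secproofs}.

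\subsection{Relation to the earlier proofs}
\paragraph{The proof in \cite{JN}} starts by forming $\widehat y=\sum_t\lambda_ty_t$ and an averaged monotonicity inequality for $G$. It then reaches (\ref{inexact}) through a chain of eleven equalities and inequalities, and deduces (\ref{gap}). For (\ref{skew}) it uses a separate lemma, by which the dual gap and the resolution coincide for skew-symmetric operators.

\paragraph{The decomposition proof in \cite{CJN2}} is set on convex compact domains. In our notation, it introduces the master operator $M(x,y)=[Ay+a;\,G(y)-A^*x]$, which is monotone on $X\times Y$, and the lifted certificate $\cD^N=\{[x_t;y_t],\lambda_t,M(x_t,y_t)\}_{t=1}^N$. It then establishes three comparisons, each by its own argument:
\[
\epsilonvi(\widehat x|\Phi,X)\leq\epsilonvi([\widehat x;\widehat y]|M,X\times Y)\leq\Res(\cD^N|X\times Y)\leq\Res(\cC^N|Y).
\]

\paragraph{The proof below} treats one point $y_t$ at a time and averages only in the last step. The objects $\widehat y$, $M$, $\cD^N$ do not appear, and neither does the general bound of the dual gap by the resolution from \cite{NOR}. The smaller set $Y(X)$ comes out directly, since the only dual test point is $y(x)$. The skew-symmetric claim follows by rewriting each term before averaging.

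The raw material of all three proofs is the same: (\ref{yofx}), (\ref{xofy}) and the monotonicity of $G$. In particular, the inequality between the outer terms of (\ref{key}) is implicit in both earlier proofs, and can be extracted by tracing either of them with $N=1$. What we add is that this one-point inequality suffices, and that it splits at the middle term of (\ref{key}) into the defining properties of $x(y)$ and $y(x)$. The two devices involved are classical. The passage from a strong solution to a weak one is the easy half of Minty's lemma \cite{Minty}, and the cancellation of $A$ against $A^*$ underlies the ``monotone plus skew'' view of duality, see, e.g., \cite{BC}.

\section{Illustration}\label{secill}
Two examples show that Theorem \ref{thmain} cannot be improved in the obvious ways. Both use the representation of a linear monotone operator $\Phi(x)=Sx$ from \cite[Section 3.3.5]{JN}:
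\[
F=E,\quad Y=X,\quad A=S,\quad a=0,\quad G(y)=S^*y,\quad y(x)=x.
\]

\paragraph{Equality can occur.} Let $X$ be the unit disc in $\bR^2$ and $S$ be the rotation by $\pi/2$. Take $N=1$ and $y_1=0$, and let the oracle return a unit vector $e$. At $y=0$ all three terms of (\ref{key}) equal $\langle Sx,e\rangle$. Hence both sides of (\ref{gap}), and both sides of (\ref{skew}), equal $1$.

\paragraph{Skew-symmetry cannot be dropped from (\ref{skew}).} Let $X=[-1,1]$ and $S=1$. Take $y_1=-y_2=\delta\in(0,1/2]$ and $\lambda_1=\lambda_2=1/2$. Then $x_2=-x_1=1$ and $\Psi(y_2)=-\Psi(y_1)=1+\delta$. The left side of (\ref{skew}) equals $1$, while the right side equals $\delta(1+\delta)<1$.

\appendix
\section{Proofs}\label{secproofs}
\subsection{Proof of Theorem \ref{thmain}}
Fix $x\in X$ and $y\in Y$, and put $p=x(y)-x$, $q=y(x)-y$. By the monotonicity of $G$ and by (\ref{yofx}),
\begin{equation}\label{weak}
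\langle A^*x-G(y),q\rangle\geq\langle A^*x-G(y(x)),q\rangle\geq0.
\end{equation}
Since $\Phi(x)=Aq+[Ay+a]$ and $\Psi(y)=A^*p+[A^*x-G(y)]$, we have
\[
\langle\Phi(x),p\rangle\;\overset{(\ref{xofy})}{\leq}\;\langle Aq,p\rangle\;=\;\langle A^*p,q\rangle\;\overset{(\ref{weak})}{\leq}\;\langle\Psi(y),q\rangle,
\]
which is (\ref{key}). Take $y=y_t$ and average with the weights $\lambda_t$. As $y(x)\in Y(X)$, we get
\[
\sum_t\lambda_t\langle\Phi(x),x_t-x\rangle\leq\sum_t\lambda_t\langle-\Psi(y_t),y_t-y(x)\rangle\leq\Res\left(\cC^N|Y(X)\right)\quad\forall x\in X.
\]
The left side is $\langle\Phi(x),\widehat x-x\rangle$, and $\widehat x\in X$ by convexity; this proves (\ref{gap}). In the skew-symmetric case $\langle\Phi(x_t)-\Phi(x),x_t-x\rangle=\langle S[x_t-x],x_t-x\rangle=0$, so the left side also equals $\sum_t\lambda_t\langle\Phi(x_t),x_t-x\rangle$; this proves (\ref{skew}). \qed

\subsection{Proof of Theorem \ref{thinexact}}
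We repeat the argument, keeping the term which was discarded by (\ref{xofy}). Fix $x\in X$ and $t$, and put $p=x_t-x$, $q=y(x)-y_t$. By (\ref{weak}) with $y=y_t$,
\[
\langle\Phi(x),p\rangle-\langle Ay_t+a,p\rangle=\langle Aq,p\rangle=\langle A^*p,q\rangle\leq\langle A^*x_t-G(y_t),q\rangle.
\]
Averaging over $t$ gives
\[
\langle\Phi(x),\widehat x-x\rangle\leq\sum_t\lambda_t\langle G(y_t)-A^*x_t,y_t-y(x)\rangle+\sum_t\lambda_t\langle Ay_t+a,x_t-x\rangle,
\]
and the supremum over $x\in X$ yields (\ref{inexact}). \qed

\end{document}
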